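# Restarted Hybrid Conjugate Gradient Methods Converge Linearly at Singular Minimizers with Łojasiewicz Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear conjugate gradient methods near a minimizer at which the Hessian is singular. The methods are the Dai–Yuan method and its two hybrids with the Hestenes–Stiefel method, restarted every $m$ iterations. The line search is either exact, or a strong Wolfe search that stays in the level set and has tolerance proportional to the gradient norm. Suppose that the objective is $C^4$ and satisfies the Łojasiewicz inequality with exponent $3/4$ near a local minimizer. Then from every nearby starting point the iterates converge to a minimizer, and they converge linearly if $m$ exceeds the rank of the Hessian at the limit. The classical period $m=n$ always suffices. Examples show that neither the exponent nor the bound on the period can be improved. Under fourth-order growth and a constant rank condition, convergent runs with cycles of increasing length have error $O(e^{-c\sqrt k})$, where $c$ is independent of the dimension.

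**Keywords:** unconstrained optimization, conjugate gradient method, restart, singular Hessian, Łojasiewicz inequality, linear convergence

**AMS subject classification:** 49M37, 65K05, 90C30

## 1. Introduction

In [4], Dai and Yuan combined their conjugate gradient method [3] with that of Hestenes and Stiefel [10]. One of the largest gains in their experiments occurs on the extended Powell function, whose Hessian is singular at the solution. The classical local theory does not apply to such a problem. The purpose of this paper is to determine how fast restarted methods of this kind converge at a singular minimizer.

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The methods have the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_k=\begin{cases}-g_k&\text{at a restart, including }k=1,\\ -g_k+\beta_kd_{k-1}&\text{otherwise.}\end{cases} \tag{1.3}$$

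The iterations from one restart up to the next form a *cycle*. The Hestenes–Stiefel (HS) and Dai–Yuan (DY) formulae are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

With exact line searches they are the Polak–Ribière–Polyak and Fletcher–Reeves formulae. For a line search parameter $\sigma\in(0,1)$, the hybrids of [4] are

$$\beta_k=\max\Big\{-\frac{1-\sigma}{1+\sigma}\beta_k^{DY},\ \min\{\beta_k^{HS},\beta_k^{DY}\}\Big\}, \tag{1.5}$$

$$\beta_k=\max\big\{0,\ \min\{\beta_k^{HS},\beta_k^{DY}\}\big\}. \tag{1.6}$$

We consider every rule such that, except at restarts,

$$\beta_k\text{ lies between }\beta_k^{HS}\text{ and }\beta_k^{DY}. \tag{1.7}$$

To prove convergence of the iterates we also use the condition of [4],

$$-\frac{1-\sigma}{1+\sigma}\le r_k\le1,\qquad r_k=\frac{\beta_k}{\beta_k^{DY}}. \tag{1.8}$$

The DY method and the hybrids (1.5), (1.6) satisfy both conditions.

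Throughout the paper, each steplength is of one of two kinds. Either it is *exact*, meaning the smallest positive zero of $\nabla f(x_k+\alpha d_k)^Td_k$, or it satisfies

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{1.9}$$

$$|g_{k+1}^Td_k|\le\min\{\sigma,\kappa\|g_k\|\}\,|g_k^Td_k|, \tag{1.10}$$

$$f(x_k+\alpha d_k)\le f_k\quad\text{for }0\le\alpha\le\alpha_k, \tag{1.11}$$

where $0<\delta<\sigma$ and $\kappa>0$. Exact steps also satisfy (1.10) and (1.11), and (1.11) is automatic for convex $f$. A direction that is not downhill is replaced by $-g_k$; under (1.8) this never happens [4]. We assume that $g_k\ne0$ for all $k$.

When the Hessian at the solution is positive definite, the classical methods restarted every $n$ steps converge $n$-step quadratically; see Cohen [2] and McCormick and Ritter [13]. The recent worst-case rates in [5] likewise require strong convexity. At a singular minimizer $x^*$ with value $f^*$, the usual substitute is the Łojasiewicz inequality

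$$\|\nabla f(x)\|\ge\gamma\,(f(x)-f^*)^\theta\quad\text{near }x^*, \tag{1.12}$$

where $\gamma>0$. Every analytic function satisfies it for some $\theta<1$ [11]. For $\theta>1/2$, the standard analysis of descent methods gives $f_k-f^*=O(k^{-1/(2\theta-1)})$ [8]. A quartic valley, such as that of Powell's function, has $\theta=3/4$, and this bound is then $O(k^{-2})$.

Newton's method converges linearly to suitably regular singular solutions [9]. For gradient methods, the closest result known to us is due to Davis, Drusvyatskiy and Jiang [6]. They assume fourth-order growth and constant rank of the Hessian on the solution set. They alternate many short gradient steps with a long Polyak step, which uses $f^*$, and reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations.

We prove that restarted conjugate gradient methods need only $O(\log(1/\epsilon))$ iterations when $f$ is $C^4$ and $\theta=3/4$. The period must exceed the rank of the Hessian at the limit. Under (1.7) and (1.8), we need neither convexity, nor an isolated minimizer, nor constant rank, and the methods do not use $f^*$. For $\theta>3/4$ and sufficiently smooth $f$ we obtain $O(k^{-1/(4\theta-3)})$, which improves the standard bound for every $\theta<1$.

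For quadratic models the mechanism is known. Luenberger [12] used cycles of $\rho+1$ steps to remove the effect of $\rho$ large eigenvalues in penalty methods. At a singular minimizer, however, the condition number is unbounded. Moreover, on steps long enough to give linear convergence, the nonlinear terms are as large as the quadratic ones.

Section 2 gives a perturbation estimate for one cycle that remains valid up to this scale. The convergence theorem is proved in section 3, and section 4 shows that its two thresholds are sharp. Section 5 treats the setting of [6] with constants independent of $n$. The last section discusses the scope of the results.

## 2. The decrease in one cycle

Let $P$ be an orthogonal projector of rank $\rho$, and let $Q=I-P$. In the application, the range of $Q$ is tangent to the valley. For $0<\omega\le1$ put

$$\|v\|_\omega=\|Pv\|+\omega\|Qv\|,\qquad \tau=\|Qg_1\|,\qquad \Lambda=\tau/\omega,\qquad \eta=\omega\tau .$$

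**Assumption 2.1.**

(1) $0<\tau\le\omega^3$.

(2) $f$ is $C^2$ on $\Omega=\{x:\|x-x_1\|_\omega\le\Lambda\}$. There are constants $\mu,L>0$ and a symmetric matrix $A=PAP$ with $\mu P\preceq A\preceq LP$ such that, for $x\in\Omega$,

$$\|\nabla^2f(x)-A\|\le L(\omega^2+\|x-x_1\|),\qquad \|Q\nabla^2f(x)Q\|\le L\omega^2. \tag{2.1}$$

We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. In this section, unless stated otherwise, constants depend only on $\mu,L,\delta,\sigma,\kappa$. Note that

$$\eta=\omega^2\Lambda=\tau^2/\Lambda,\qquad \Lambda\le\omega^2,\qquad \Lambda^2\le\eta. \tag{2.2}$$

In $\Omega$ we have $\|x-x_1\|\le\omega$, and so for every vector $v$,

$$\|\nabla^2f(x)-A\|\lesssim\omega,\quad \|P\nabla^2f(x)v\|\lesssim\|v\|_\omega,\quad \|Q\nabla^2f(x)v\|\lesssim\omega\|v\|_\omega. \tag{2.3}$$

Condition (1.7) enters only through its consequences

$$|d_k^Ty_{k-1}|\le|g_k^Tg_{k-1}|,\qquad |r_k-1|\le\frac{|g_k^Tg_{k-1}|}{\|g_k\|^2}. \tag{2.4}$$

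**Lemma 2.2.** *Suppose that assumption 2.1 holds and $\|x_k-x_1\|_\omega\le\Lambda/2$. With $s=-g_k^Td_k/\|d_k\|_\omega$, we have $f_k-f_{k+1}\gtrsim s\min\{s,\Lambda\}$.*

*Proof.* Parametrize the search ray by length $t$ in the norm $\|\cdot\|_\omega$. Let $t_0=c\min\{s,\Lambda\}$ with a small constant $c$. For $t\le t_0$ the ray is in $\Omega$, and by (2.3) the derivative of $f$ is at most $-(1+\sigma)s/2$. By (1.10) the step is longer than $t_0$. The decrease is therefore at least $\delta st_0$ under (1.9), and at least $st_0/2$ for an exact step. □

The same argument in the Euclidean norm shows that

$$f_k-f_{k+1}\gtrsim\|g_k\|^2\quad\text{at a restart}, \tag{2.5}$$

provided that $\|\nabla^2f\|\le L$ within distance $\|g_k\|$ of $x_k$.

We normalize the directions of the first cycle by

$$w_1=1,\qquad w_{k+1}=1+\beta_{k+1}w_k,\qquad q_k=-d_k/w_k .$$

Then

$$q_{k+1}=(1-w_{k+1}^{-1})\,q_k+w_{k+1}^{-1}\,g_{k+1}. \tag{2.6}$$

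While the $\beta_i$ are positive, $q_k$ is a convex combination of $g_1,\dots,g_k$. For quadratics and exact line searches it is the shortest such combination, as is classical [10]. Put

$$a_k=-g_k^Td_k,\quad t_k=\alpha_kw_k,\quad M_k=g_k^Tq_k=\frac{a_k}{w_k},\quad N_k=\|Pq_k\|,\quad u_k=1+\frac{\tau^2}{N_k^2}.$$

If $H_k$ is the mean of the Hessian on the segment from $x_k$ to $x_{k+1}$, then

$$x_{k+1}=x_k-t_kq_k,\qquad y_k=-t_kH_kq_k. \tag{2.7}$$

The next lemma describes a cycle that fails to decrease $f$ by a fixed fraction of $\Lambda^2$.

**Lemma 2.3.** *Suppose that assumption 2.1 and (1.7) hold, that the first $m$ iterations belong to one cycle, and that $f_1-f_{m+1}\le\varepsilon^2\Lambda^2$. If $\varepsilon$ is below a positive constant, then for $k\le m$,*

$$N_1\lesssim\varepsilon\Lambda,\qquad N_k\gtrsim\eta/\varepsilon,\qquad \|g_k\|\le\Lambda, \tag{2.8}$$

$$t_k\asymp u_k,\quad M_k\asymp N_k^2u_k,\quad \|g_k\|+\|g_{k+1}\|\asymp\|y_k\|\asymp N_ku_k,\quad \|Pd_k\|\lesssim\|g_k\|, \tag{2.9}$$

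$$|q_k^T(H_i-A)q_j|\lesssim\eta N_j\quad\text{for }i,j\le k. \tag{2.10}$$

*Further, there is a constant $c_1\in(0,1)$ such that for $k<m$,*

$$\beta_{k+1}>0,\qquad w_{k+1}\asymp u_k,\qquad N_{k+1}\le(1-c_1)N_k. \tag{2.11}$$

*Proof.* Lemma 2.2 at $k=1$ gives $\|g_1\|\lesssim\varepsilon\Lambda$. Hence $N_1\lesssim\varepsilon\Lambda$ and $\omega=\tau/\Lambda\lesssim\varepsilon$. Define

$$e_k=\frac{N_ku_k}{\Lambda}=\frac{N_k}{\Lambda}+\frac{\eta}{N_k}.$$

By (2.2), $e_k\ge2\omega\ge\Lambda$.

We argue by induction. Assume that the assertions hold for all indices $i<k$, together with

$$w_{i+1}\le C_1u_i,\qquad |r_{i+1}-1|\le Ke_i,\qquad \|x_{i+1}-x_i\|_\omega\lesssim\Lambda e_i. \tag{2.12}$$

The constants $C_1$, $c_1$ and $K$ will be fixed in this order, and the bound on $\varepsilon$ last. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $k,n,\omega,\tau$. Summing two geometric series, (2.8) and (2.11) give

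$$\sum_{i<k}e_i=o(1). \tag{2.13}$$

*Step 1: the direction.* By (2.12), (2.13) and (2.3), for $i\le k$ we have

$$\|x_i-x_1\|_\omega=o(\Lambda),\qquad \|g_i\|\le\Lambda,\qquad \|Qg_i-Qg_1\|=o(\tau). \tag{2.14}$$

By (2.6), the last two bounds also hold with $q_i$ in place of $g_i$. Condition (1.10) gives

$$g_{i+1}^Td_i=O(\Lambda)\,a_i. \tag{2.15}$$

It follows from (1.3) and (1.4) that, for $2\le i\le k$,

$$a_i=(1+O(\Lambda))\|g_i\|^2,\qquad \xi_i:=\frac{\beta_ia_{i-1}}{a_i}=(1+O(\Lambda))\,r_i. \tag{2.16}$$

Thus $\sum_{2\le i\le k}|\xi_i-1|=o(1)$.

Let $R_i=\|q_i\|^2/M_i$, so that $R_1=1$. Dividing the identity $\|d_i\|^2=\beta_i^2\|d_{i-1}\|^2+2a_i-\|g_i\|^2$ by $a_i$, we get

$$w_iR_i=(w_i-1)\,\xi_iR_{i-1}+1+O(\Lambda).$$

So $R_i$ is a convex combination of $\xi_iR_{i-1}$ and $1+O(\Lambda)$. Therefore $R_k=1+o(1)$, that is,

$$M_k=(1+o(1))\|q_k\|^2=(1+o(1))(N_k^2+\tau^2). \tag{2.17}$$

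*Step 2: the line search.* Lemma 2.2 gives $M_k/\|q_k\|_\omega\lesssim\varepsilon\Lambda$. Hence

$$N_k+2\eta\ge\|q_k\|_\omega\gtrsim\frac{\tau^2}{\varepsilon\Lambda}=\frac\eta\varepsilon .$$

This proves (2.8), and shows that $\|q_k\|_\omega\asymp N_k$ and $e_k\lesssim\varepsilon$. For $x\in\Omega$, (2.1) and (2.3) now yield

$$q_k^T\nabla^2f(x)q_k=q_k^TAq_k+O(\omega N_k^2+\eta N_k+\eta^2)\asymp N_k^2,$$

$$\|\nabla^2f(x)q_k\|=\|Aq_k\|+O(\omega N_k+\eta)\asymp N_k .$$

Take $t=Cu_k$ with a large constant $C$. Then $\|tq_k\|_\omega\lesssim\Lambda e_k$, so the segment from $x_k$ to $x_k-tq_k$ lies in $\Omega$. The first estimate and (2.17) give $f(x_k-tq_k)>f_k$. By (1.11), $t_k<t$. Then (2.15) gives $t_kq_k^TH_kq_k=(1+O(\Lambda))M_k$, and consequently

$$t_k\asymp u_k,\qquad \|y_k\|\asymp\|x_{k+1}-x_k\|_\omega\asymp N_ku_k=\Lambda e_k,\qquad \alpha_ka_k=t_kM_k\asymp\|y_k\|^2. \tag{2.18}$$

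In particular, (2.14) holds for $i=k+1$.

*Step 3: variation of the Hessian.* Let $S=\sum_{i\le k}t_i\|q_i\|$ be the length of the path. Since the $N_i$ decrease, $\|q_k\|\lesssim\|q_i\|$ for $i\le k$. Therefore

$$(\omega^2+S)\|q_k\|\lesssim\omega^2\Lambda+\sum_{i\le k}t_i\|q_i\|^2\lesssim\eta+\Lambda^2\sum_{i\le k}e_i^2\lesssim\eta .$$

Split $q_k$ and $q_j$ by $P$ and $Q$, and apply (2.1). For $i,j\le k$ we obtain

$$|q_k^T(H_i-A)q_j|\lesssim(\omega^2+S)(N_kN_j+\tau N_j+\tau N_k)+\omega^2\tau^2\lesssim(\omega^2+S)\|q_k\|N_j+\eta^2 .$$

This proves (2.10).

*Step 4: consecutive gradients are nearly orthogonal.* Put $\nu_k=|g_{k+1}^Tg_k|/(\alpha_ka_k)$. Since the $u_i$ increase, $w_k\lesssim u_k$. Hence $\alpha_k=t_k/w_k\gtrsim1$ and

$$\|Pd_k\|^2=w_k^2N_k^2\lesssim w_kM_k=a_k\lesssim\|g_k\|^2 .$$

By (2.15), $\nu_1\lesssim\Lambda$. For $k\ge2$, write

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+\beta_kg_k^Td_{k-1}+\beta_k\alpha_kd_k^TH_kd_{k-1}.$$

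The first two terms are $O(\Lambda)a_k$. For the third, (2.10) gives

$$d_k^TH_kd_{k-1}=\frac{d_k^Ty_{k-1}}{\alpha_{k-1}}+O(w_kw_{k-1}\eta N_{k-1}).$$

Using (2.4), $\beta_k/a_k=\xi_k/a_{k-1}$ and $\Lambda\le\eta/N_{k-1}$, we find

$$\nu_k\le\xi_k\nu_{k-1}+O\Big(\Lambda+\frac{w_k\eta N_{k-1}}{M_{k-1}}\Big)\le\xi_k\nu_{k-1}+O\Big(\frac{\eta}{N_{k-1}}\Big).$$

The same recurrence holds at the earlier indices. All products of consecutive $\xi_i$ are at most $2$, and the $N_i$ decrease geometrically. Hence

$$\nu_k\le C_2\,\eta/N_k=o(1), \tag{2.19}$$

where $C_2$ depends on $C_1$ and $c_1$, but not on $K$. With (2.18) this gives $\|g_k\|^2+\|g_{k+1}\|^2=(1+o(1))\|y_k\|^2$, which completes (2.9).

*Step 5: the next parameter.* Let $k<m$. We claim that

$$\|g_{k+1}\|^2\gtrsim\tau^2u_k. \tag{2.20}$$

If $N_k>\tau$, this follows from (2.14). If $N_k\le\tau$, then $g_{k+1}^Tq_k=o(\tau^2)$ by (2.15) and (2.17), while $(Qg_{k+1})^TQq_k=(1+o(1))\tau^2$. Hence $\|g_{k+1}\|N_k\ge\tau^2/2$, and (2.20) follows again.

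By (2.4) and (2.18)–(2.20),

$$|r_{k+1}-1|\lesssim C_2\,\frac{\eta}{N_k}\cdot\frac{N_k^2u_k^2}{\tau^2u_k}=C_2e_k .$$

This determines $K$. In particular $\beta_{k+1}>0$, and $d_{k+1}$ is downhill by the calculation in (2.16). Moreover,

$$w_{k+1}-1=(1+o(1))\,\frac{\|g_{k+1}\|^2}{M_k}. \tag{2.21}$$

Since $\|g_{k+1}\|\lesssim N_ku_k$, we have $w_{k+1}\lesssim u_k$. The constant here does not involve $C_1$, $c_1$ or $K$, and we take it as $C_1$. The reverse inequality follows from (2.20) if $N_k\le\tau$, and from $u_k<2$ otherwise.

*Step 6: the direction turns towards the range of $Q$.* Put $\lambda=1/w_{k+1}$. By (2.21) and (2.17),

$$\lambda\|g_{k+1}\|^2=(1+o(1))(1-\lambda)\|q_k\|^2 .$$

Squaring (2.6) and using (2.15), we get

$$\|q_{k+1}\|^2=\big(1-\lambda+o(1)\lambda\big)\|q_k\|^2 .$$

On the other hand, (2.6) and (2.14) give $\|Qq_{k+1}\|^2-\|Qq_k\|^2=o(1)\lambda\tau^2$. Subtracting,

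$$N_{k+1}^2\le N_k^2-\tfrac12\lambda N_k^2u_k\le\Big(1-\frac1{2C_1}\Big)N_k^2 .$$

This determines $c_1$ and completes the induction. □

Such a cycle cannot be long.

**Theorem 2.4.** *Suppose that assumption 2.1 and (1.7) hold and that the first cycle has length $m$. Then*

$$f_1-f_{m+1}\ge c\,\tau^2/\omega^2 \tag{2.22}$$

*in each of the following cases:*

(a) *$m\ge C\ln(2/\omega)$, where $c,C>0$ depend only on $\mu,L,\delta,\sigma,\kappa$;*

(b) *$m\ge\rho+1$, where $c>0$ depends also on $\rho$.*

*Proof.* Suppose that $f_1-f_{m+1}\le\varepsilon^2\Lambda^2$, with $\varepsilon$ small enough for lemma 2.3.

In case (a), choose $C$ so that $(1-c_1)^{m-1}\le\omega^2$. Then $N_m\lesssim\varepsilon\omega^2\Lambda=\varepsilon\eta$. This contradicts (2.8) when $\varepsilon$ is a small constant.

In case (b) we use only the first $\rho+1$ iterations and let constants depend on $\rho$. We claim that

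$$|q_i^TAq_j|\lesssim\eta N_j\quad\text{for }j<i\le\rho+1. \tag{2.23}$$

By (2.10), $A$ may be replaced here by $H_i$ or $H_j$. Assume (2.23) for $i\le k$, where $k\le\rho$. For $j\le k$, relations (2.7), (2.15) and (2.9) give

$$|g_{k+1}^Tq_j|\le|g_{j+1}^Tq_j|+\sum_{i=j+1}^kt_i|q_i^TH_iq_j|\lesssim\Lambda N_j^2u_j+u_k\eta N_j\lesssim u_k\eta N_j .$$

Equivalently, $|g_{k+1}^Td_j|\lesssim u_k\eta\|Pd_j\|$. Now $g_j=-d_j+(d_j+g_j)$, and the second term is zero or a multiple of $d_{j-1}$. Hence

$$|g_{k+1}^Tg_j|\lesssim u_k\eta\big(\|Pd_j\|+\|P(d_j+g_j)\|\big)\lesssim u_k\eta\|g_j\|. \tag{2.24}$$

For $j<k$, (2.24) and (2.9) give $|g_{k+1}^Ty_j|\lesssim u_k\eta\|y_j\|$. Dividing by $t_j$, we obtain $|g_{k+1}^TH_jq_j|\lesssim u_k\eta N_j$. Since $w_{k+1}\asymp u_k$, (2.6) and the induction hypothesis yield $|q_{k+1}^TH_jq_j|\lesssim\eta N_j$.

For $j=k$, (2.4) and (2.24) give

$$|q_{k+1}^TH_kq_k|=\frac{|d_{k+1}^Ty_k|}{w_{k+1}t_k}\lesssim\frac{\eta\|g_k\|}{t_k}\lesssim\eta N_k .$$

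This proves (2.23).

The vectors $Pq_1,\dots,Pq_{\rho+1}$ are nonzero. By (2.23) and (2.8), their pairwise cosines in the inner product defined by $A$ are $O(\varepsilon)$. For small $\varepsilon$ their normalized Gram matrix is strictly diagonally dominant, so they are linearly independent. This is impossible, because $P$ has rank $\rho$. □

## 3. Linear convergence at singular minimizers

Let $f$ be $C^4$ near a local minimizer $x^*$, at which the Hessian has rank $\rho<n$. Let $\mu>0$ be a lower bound for the nonzero eigenvalues of $\nabla^2f(x^*)$. Let $L$ bound the operator norms of the derivatives of orders two to four near $x^*$.

Take orthogonal coordinates $x=(z,v)$ with origin $x^*$, where $z$ is in the range and $v$ in the kernel of $\nabla^2f(x^*)$. By the implicit function theorem, the equation $\nabla_zf=0$ defines a $C^3$ map $z=h(v)$ with $h(0)=0$ and $Dh(0)=0$. Its graph is the valley, or the ravine in the terminology of [6]. Put

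$$\varphi(v)=f(h(v),v)-f^* .$$

Then $\nabla f(h(v),v)=(0,\nabla\varphi(v))$. Thus $\varphi$ is nonnegative and $C^4$, and its derivatives near $0$ are bounded in terms of $\mu$ and $L$. By strong convexity in $z$,

$$f(x)-f^*-\varphi(v)\asymp\|z-h(v)\|^2\lesssim\|\nabla f(x)\|^2. \tag{3.1}$$

**Lemma 3.1.** *There are a neighborhood $U$ of $x^*$ and $\omega_0>0$ with the following property. Let a cycle of length $m$ satisfying (1.7) start at $x_1=(z,v)\in U$. Suppose that $0<\omega\le\omega_0$ and*

$$\|\nabla^j\varphi(v)\|\le\omega^{4-j}\quad\text{for }j=1,2,3. \tag{3.2}$$

*Then in either case of theorem 2.4, and with the same dependence of the constants,*

$$f_1-f_{m+1}\gtrsim\big(f_1-f^*-\varphi(v)\big)+\frac{\|\nabla\varphi(v)\|^2}{\omega^2}. \tag{3.3}$$

*Proof.* Put $\hat x=(h(v),v)$, $\zeta=\|x_1-\hat x\|$ and $\hat\tau=\|\nabla\varphi(v)\|$. By (2.5) and (3.1), $f_1-f_2\gtrsim\zeta^2$. This accounts for the first term of (3.3), and for the second if $\zeta\ge\hat\tau/\omega$. Assume therefore that $\zeta<\hat\tau/\omega\le\omega^2$.

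Let $Q$ be the orthogonal projector onto the tangent space of the valley at $\hat x$. This space consists of the vectors $e=(Dh(v)b,b)$. Differentiating $\nabla f(h(v),v)=(0,\nabla\varphi(v))$ gives $\nabla^2f(\hat x)e=(0,\nabla^2\varphi(v)b)$. Hence

$$\|\nabla^2f(\hat x)Q\|\le\omega^2. \tag{3.4}$$

By (3.1), $f(\hat x+te)=f^*+\varphi(v+tb)+O(t^4)$. Comparing cubic terms, $|\nabla^3f(\hat x)[e,e,e]|\le\omega\|e\|^3$. By polarization, the restriction of $\nabla^3f(\hat x)$ to the tangent space has norm $O(\omega)$.

Taylor's formula for the Hessian now shows that $\|Q\nabla^2f(x)Q\|\lesssim\omega^2$ whenever $\|x-\hat x\|\le2\omega$ and $\|P(x-\hat x)\|\le2\omega^2$. Put $A=P\nabla^2f(\hat x)P$. If $U$ is small, then $A\succeq\frac\mu2P$. By (3.4),

$$\|\nabla^2f(x)-A\|\lesssim\omega^2+\|x-\hat x\|\lesssim\omega^2+\|x-x_1\| .$$

Finally, (3.4) gives

$$\|Q(g_1-\nabla f(\hat x))\|\lesssim\omega^2\zeta+\zeta^2\lesssim\omega\hat\tau .$$

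Since $Dh(v)$ and $\omega_0$ are small, $\hat\tau/2\le\|Qg_1\|\le2\hat\tau$. Thus assumption 2.1 holds with $2\omega$ in place of $\omega$, and theorem 2.4 gives the second term of (3.3). □

Our main result needs only the following hypothesis.

**Assumption 3.2.** The point $x^*$ is a local minimizer at which (1.12) holds with some $\theta\in[3/4,1)$. Near $x^*$, $f$ is of class $C^p$, where $p=\lceil1/(1-\theta)\rceil$.

For $\theta=3/4$ this means $p=4$. An inequality with a smaller exponent implies the one with exponent $3/4$. Every local minimizer of an analytic function satisfies the assumption for some $\theta$.

**Theorem 3.3.** *Suppose that assumption 3.2 holds. Consider a method satisfying (1.7) and (1.8), restarted every $m$ iterations. If $x_1$ is close enough to $x^*$, then the iterates converge to a local minimizer $\bar x$ with $f(\bar x)=f^*$, and*

$$\|x_k-\bar x\|=O\big((f_k-f^*)^{1-\theta}\big). \tag{3.5}$$

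*Suppose further that $m>\operatorname{rank}\nabla^2f(\bar x)$ or $m\ge n$.*

(a) *If $\theta=3/4$, there is $c\in(0,1)$ such that*

$$f_{k+m}-f^*\le(1-c)(f_k-f^*) \tag{3.6}$$

*for all large restart indices $k$. In particular, $x_k\to\bar x$ R-linearly.*

(b) *If $\theta>3/4$, then $f_k-f^*=O(k^{-1/(4\theta-3)})$.*

*Proof.* Constants may now depend on $f$ and $m$, and later on $\bar x$. Write $F_k=f_k-f^*$ and $D_k=f_k-f_{k+1}$. Take a closed ball $B$ about $x^*$ on which $f$ is $C^p$, $f\ge f^*$ and (1.12) holds. Suppose that $x_1,\dots,x_k$ lie in the concentric ball of half the radius.

Dai and Yuan [4, (2.27)] show that (1.8) and the inequalities $g_{i+1}^Td_i\ge\sigma g_i^Td_i$ imply

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\sum_{i=k_0}^k\frac1{\|g_i\|^2},$$

where $k_0$ is the last restart. With (1.12), the slope $s_k=-g_k^Td_k/\|d_k\|$ therefore satisfies

$$s_k\ge\gamma F_k^\theta/\sqrt m. \tag{3.7}$$

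Let $V=\min\{F_k,D_k\}$ if the step is exact, and $V=F_k$ otherwise. Put $\ell=2p^2V/s_k$, so that $\ell\lesssim F_k^{1-\theta}$. We claim that the step is shorter than $\ell$ when $F_1$ is small.

Suppose not. The initial part of the step, of length $\ell$, lies in $B$. On it, $f$ takes its values in an interval of length $V$ and differs from its Taylor polynomial of degree $p$ by $o(\ell^p)$. Markov's inequality bounds the derivative of such a polynomial by $p^2/\ell$ times its oscillation. Hence

$$2p^2V=s_k\ell\le p^2V+o(\ell^p).$$

But $\ell^{p-1}\lesssim F_k^{(p-1)(1-\theta)}\le F_k^\theta\lesssim s_k$, so $\ell^p\lesssim V$. This is a contradiction.

It follows that $x_{k+1}\in B$. Using the claim for an exact step and (1.9) otherwise, we obtain

$$\|x_{k+1}-x_k\|\lesssim D_k/s_k\lesssim D_kF_k^{-\theta}\lesssim F_k^{1-\theta}-F_{k+1}^{1-\theta}. \tag{3.8}$$

By induction, the iterates stay in the smaller ball if $x_1$ is close to $x^*$, and they converge to some $\bar x$. By (2.5), $\nabla f(\bar x)=0$. Then (1.12) gives $f(\bar x)=f^*$, and summing (3.8) gives (3.5).

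If $\nabla^2f(\bar x)$ is nonsingular, (2.5) already gives (3.6). Otherwise $m$ exceeds its rank, and we apply lemma 3.1 at $\bar x$. The function $\varphi$ is nonnegative and vanishes at $0$ together with its first two derivatives. So its third derivative vanishes there too, and

$$\|\nabla^j\varphi(v)\|\lesssim\|v\|^{4-j}\quad\text{for }j=1,2,3 .$$

By (3.5), condition (3.2) holds at every late restart with $\omega=CF_k^{1-\theta}$. Applying (1.12) on the valley gives $\|\nabla\varphi\|\ge\gamma\varphi^\theta$. Hence (3.3) yields

$$F_k-F_{k+m}\gtrsim F_k-\varphi(v)+\frac{\varphi(v)^{2\theta}}{F_k^{2-2\theta}}\gtrsim F_k^{4\theta-2},$$

where the last inequality follows by distinguishing $\varphi(v)\le F_k/2$ from $\varphi(v)>F_k/2$. For $\theta=3/4$ this is (3.6). For $\theta>3/4$ it shows that $F_k^{-(4\theta-3)}$ increases by at least a positive constant in every late cycle, which proves (b). □

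**Corollary 3.4.** *Let $f$ be convex and $C^4$, with bounded level sets, and let (1.12) hold with $\theta=3/4$ at every minimizer. Then the DY method and the hybrids (1.5), (1.6), restarted every $n$ iterations, converge R-linearly from every starting point.*

*Proof.* By (2.5), the gradients at the restart points tend to zero. A subsequence of these points therefore converges to a minimizer. Apply theorem 3.3 from a late point of this subsequence. □

The extended Powell function [14] is a sum of squares and fourth powers of $n$ independent linear forms, so corollary 3.4 applies to it.

When the kernel is one-dimensional, lemma 3.1 gives more than part (b) of the theorem.

**Corollary 3.5.** *Let $f$ be analytic near a local minimizer $x^*$ at which the Hessian has rank $n-1$. Suppose that $\varphi$ has a zero of finite order $b>4$ at $0$. If a method satisfying (1.7), with fixed period $m\ge n$, converges to $x^*$, then*

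$$f_k-f^*=O(k^{-3b/(b-4)}).$$

*Proof.* We have $\varphi(v)\asymp|v|^b$, $|\varphi'(v)|\asymp|v|^{b-1}$ and $|\varphi^{(j)}(v)|\lesssim|v|^{b-j}$. Also $b-j\ge(4-j)(b-1)/3$ for $j=1,2,3$. Since $\varphi(v)\le F_k$, (3.2) holds with $\omega=CF_k^{(b-1)/(3b)}$. Then (3.3) gives $F_k-F_{k+m}\gtrsim F_k^{1+(b-4)/(3b)}$, and the bound follows as before. □

## 4. Optimality of the period and of the exponent

We now ask whether linear convergence survives with a shorter period or a larger exponent.

First let $1\le m\le\rho$, and consider exact line searches on the convex function

$$f(z,v)=\frac12\sum_{i=1}^{\rho}i\,z_i^2+\frac14v^4. \tag{4.1}$$

Here $\theta=3/4$, and the Hessian at the minimizer has rank $\rho$. Coordinates $z_i$ that start at zero remain zero, so we may assume that $\rho=m$. The construction perturbs the two-cycles that Forsythe [7] found for quadratics.

Write the gradient at a restart as $v^3(1,\pi_1,\dots,\pi_m)$, with the $v$ component first. Suppose that $\pi$ lies in a fixed compact set of vectors with nonzero entries. Put $\lambda_0=3v^2$ and $\lambda_i=i$.

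Consider $m$ steps of the linear conjugate gradient method with matrix $G=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ and initial gradient $g=(1,\pi)$. Each direction is $\psi(G)g$ for a nonzero polynomial $\psi$ of degree below $m$, which cannot vanish at all of $\lambda_1,\dots,\lambda_m$. So all curvatures are positive, even when $\lambda_0=0$. Similarly, no gradient vanishes. When $\lambda_0=0$, every direction has a negative $v$ component. By compactness, these properties hold uniformly for small $\lambda_0$.

The final gradient $g'$ is orthogonal to $g,Gg,\dots,G^{m-1}g$. Hence the products $g_i'g_i$ are proportional to $1/\prod_{l\ne i}(\lambda_i-\lambda_l)$. The new ratios $\pi'$ therefore satisfy

$$\pi_i'\pi_i=\chi_i(\lambda_0):=\frac{\prod_{l\ne0}(\lambda_0-\lambda_l)}{\prod_{l\ne i}(\lambda_i-\lambda_l)} .$$

Each $\chi_i$ is smooth and nonzero near $0$.

Within distance $O(|v|^3)$ of the restart point, the Hessian of (4.1) is $G+O(v^4)$. After scaling by $v^3$, all denominators in the $m$ steps are bounded away from zero. By induction over these steps, the steplengths, the scaled gradients and both $\beta^{HS}$ and $\beta^{DY}$ differ from their linear counterparts by $O(v^4)$. Thus a cycle of any method satisfying (1.7) gives

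$$\pi_i'\pi_i=\chi_i(3v^2)\big(1+O(v^4)\big),\qquad v'=v-tv^3,\quad t\asymp1. \tag{4.2}$$

In particular $v^2-v'^2\asymp v^4$. Two consecutive cycles therefore multiply each $\pi_i$ by $1+O(v^4)$, and the sum of $v^4$ over the restarts is at most a constant times the initial $v^2$.

Start with $\pi=(1,\dots,1)$ and a small $v>0$. By induction, $\pi$ alternates between small neighborhoods of $(1,\dots,1)$ and $\chi(0)$, so (4.2) holds in every cycle. It follows that $v\asymp k^{-1/2}$ and

$$f_k\asymp k^{-2}. \tag{4.3}$$

Next let $b>4$ be real, and consider the curved valley

$$f(z,v)=(z-v^2)^2+|v|^b,\quad (z,v)\in\mathbb R^2. \tag{4.4}$$

This function is $C^4$. With $E=z-v^2$ we have $\|\nabla f\|\gtrsim|E|+|v|^{b-1}$ near the origin, so (1.12) holds with $\theta=1-1/b$.

Fix any period $m$, and start with $E=0$ and a small $v\ne0$. If a step changes $v$ by $\Delta v$, then along the step $E$ is a quadratic on $[0,1]$ with leading coefficient $-(\Delta v)^2$. By (1.11) it is bounded in absolute value by $\sqrt{f_k}$. Hence $(\Delta v)^2\le8\sqrt{f_k}$.

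Suppose that $E^2\le|v|^b$ at a restart. Then at the next restart

$$|v'-v|\lesssim|v|^{b/4}=o(|v|). \tag{4.5}$$

By (2.5), the cycle decreases $f$ by at least $cE^2$ for some $c\in(0,1)$. Therefore

$$E'^2\le(1-c)E^2+|v|^b-|v'|^b\le(1-c+o(1))|v|^b\le|v'|^b .$$

So (4.5) holds in every cycle. It shows that $|v|^{-(b-4)/4}$ increases by $O(1)$ per cycle, and thus

$$f_k\gtrsim k^{-4b/(b-4)}. \tag{4.6}$$

For even $b$ and exact line searches this can be sharpened. Along a step, $f$ is a monotone polynomial of degree at most $b$ on $[0,1]$, and its quartic coefficient is at least $(\Delta v)^4$. By equivalence of norms on such polynomials, $(\Delta v)^4\lesssim f_k-f_{k+1}$.

Let $k$ be a late restart, with coordinate $v_k$. Take the last earlier restart at which $|v|\ge2|v_k|$. By (4.5), $|v|\le3|v_k|$ there, so $f\lesssim|v_k|^b$ there. Hölder's inequality over the intervening steps gives

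$$|v_k|\le\sum|\Delta v|\lesssim k^{3/4}|v_k|^{b/4}.$$

Hence $f_k\ge|v_k|^b\gtrsim k^{-3b/(b-4)}$. We collect these facts in a theorem.

**Theorem 4.1.** *Consider any method satisfying (1.7), with a fixed period $m$.*

(a) *For every $\rho\ge m$ there is a convex polynomial, with $\theta=3/4$ and Hessian rank $\rho$ at its minimizer, on which exact line searches give $f_k-f^*\asymp k^{-2}$ from starting points arbitrarily close to the minimizer.*

(b) *For every $\theta\in(3/4,1)$ there is a $C^4$ function of two variables satisfying (1.12), on which convergence is not R-linear from starting points arbitrarily close to the minimizer.*

(c) *For every even $b>4$ and $m\ge2$, the rate in corollary 3.5 is attained on (4.4) with exact line searches.*

In particular, $n$ is the shortest fixed period for which part (a) of theorem 3.3 holds for all functions of $n$ variables.

## 5. A restart rule for large problems

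If $n$ is large, cycles of length $n$ are of little use, and the constant in case (b) of theorem 2.4 may be very small. Case (a) avoids both difficulties. We apply it under hypotheses of the kind used in [6].

**Assumption 5.1.** The function $f$ is $C^4$ near a local minimizer $x^*$. On the set $\mathcal S$ of minimizers in a small closed ball about $x^*$, the Hessian has constant rank $\rho<n$. For some $\gamma_0>0$,

$$f(x)-f^*\ge\gamma_0\operatorname{dist}(x,\mathcal S)^4\quad\text{near }x^*. \tag{5.1}$$

**Theorem 5.2.** *Assumption 5.1 implies assumption 3.2 with $\theta=3/4$. Further, suppose that assumption 5.1 holds and that a method satisfying (1.7) converges to $x^*$.*

(a) *If the period is a fixed number $m>\rho$, then (3.6) holds for all large restart indices.*

(b) *If the $j$th cycle has length $j$, then*

$$f_k-f^*=O\big(e^{-c\sqrt k}\big), \tag{5.2}$$

*where $c>0$ depends only on $\gamma_0,\mu,L,\delta,\sigma,\kappa$.*

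*Proof.* The set $\mathcal S$ lies in the valley and corresponds to the zeros of $\varphi$. At such a zero, $\nabla^2\varphi$ is the Schur complement of $\nabla_{zz}^2f$ in the Hessian. It vanishes by the rank condition. Since $\varphi\ge0$, the third derivative vanishes as well.

Let $\bar v$ be a zero nearest to $v$, and put $t=\|v-\bar v\|$. By (5.1), $\varphi(v)\ge\gamma_0t^4$. For $v$ near $0$, Taylor's formula at $\bar v$ gives

$$\|\nabla^j\varphi(v)\|\lesssim t^{4-j},\qquad \nabla\varphi(v)^T(v-\bar v)=4\varphi(v)+o(t^4)\ge3\varphi(v).$$

Hence $\|\nabla\varphi(v)\|\gtrsim\varphi(v)^{3/4}$. By (3.1) and the Lipschitz continuity of the gradient,

$$\|\nabla f(x)\|\gtrsim\|z-h(v)\|+\|\nabla\varphi(v)\|\gtrsim(f(x)-f^*)^{3/4}.$$

This proves the first assertion.

At a late restart with error $F=f-f^*$, condition (3.2) holds with $\omega=CF^{1/4}$. The right-hand side of (3.3) is then at least a constant times $F$. Case (b) of theorem 2.4 now proves (a).

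For (b), let $\Phi_j=\ln(1/F)$ at the start of cycle $j$. This sequence is increasing. By case (a) of theorem 2.4, there is $c>0$, with the stated dependence, such that for large $j$,

$$\Phi_j\le cj\quad\text{implies}\quad\Phi_{j+1}\ge\Phi_j+c .$$

Therefore $\Phi_j\ge cj-O(1)$. An index $k$ in cycle $j$ satisfies $k\le j^2$, and (5.2) follows. □

This theorem does not use (1.8). It therefore covers the HS method and, with exact line searches, the Polak–Ribière–Polyak method. If $x^*$ is an isolated minimizer, convergence from nearby starting points is automatic: (1.11) confines the iterates to a small neighborhood, and (2.5) and (1.12) force $f_k\to f^*$.

The bound (5.2) gives the same order of iteration count as [6]. The method needs neither $f^*$ nor any constant of the problem, but each iteration includes an accurate line search.

## 6. Conclusions and discussions

We have shown that a singular Hessian need not prevent the linear convergence of restarted conjugate gradient methods. Until a cycle has achieved the decrease (2.22), its normalized directions turn towards the valley at a geometric rate. Their components across the valley also remain nearly conjugate over the first $\rho+1$ steps, so one of these steps must be long. For the DY method and its hybrids this gives linear convergence under the Łojasiewicz inequality with exponent $3/4$. Both this exponent and the period $\rho+1$ are best possible.

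The results count iterations, not function evaluations. They require restarts and a line search whose accuracy increases as the gradient decreases. They therefore do not cover the implementation tested in [4], which has no periodic restarts and uses weak Wolfe conditions with a fixed $\sigma$. We have not determined the rate of that implementation at singular minimizers, and we do not claim that the exponent in part (b) of theorem 3.3 is sharp.
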